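# Quantifying Geographic Bubbles: When an Election Surprises Every Voter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a victory can come as a surprise to every voter, including all of the winner's supporters. We use the two-candidate model from the experiments of Sunil and Nath. Connection probabilities are $p$ within a class and $q\le p$ across classes, multiplied by a factor that decays exponentially with distance. We assume that the electorate is large and that the media do not predict the loser. On every metric space, we show that unanimous surprise has a sharp threshold, given by a constant from potential theory. In the Euclidean plane, a winner with 52.3% of the vote can surprise everybody if the voters are suitably placed, $p/q$ is close to 1 and the media are uninfluential. With 55.9%, unanimous surprise is exponentially unlikely for every placement. The exact planar constant remains open. For every road network, we compute the threshold exactly in the worst case over road lengths. Finally, we show that the media lead which cancels the effect of geography at all decay rates is determined by the star Steiner ratio of the space.

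## 1 Introduction

Filter bubbles explain why the losing side of an election is surprised: its members mostly hear from each other. They do not explain why the winning side should be surprised, since its own bubble points to the correct result.

Sunil and Nath [11] make this precise in a model where each voter combines a media forecast with the preferences of her connections. By their Theorems 1 and 3, the winner's supporters are unsurprised with high probability unless the media predict the loser. Those theorems ignore where voters live. The experiments in [11] use a richer model, in which every connection probability is multiplied by $e^{-w\cdot\text{distance}}$.

This factor can reverse the conclusion. Put the loser's supporters in one city, and spread the winner's supporters over a ring of towns around it. On average, a town is farther from the other towns than from the city. Every town can therefore hear more from the losing side than from its own, and so can the city. We ask how large a margin of victory geography can hide from the whole electorate.

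### 1.1 Related work

The boolean notion of surprise is due to Dey, Kothari and Nath [3], whose theorems concern block models. Misleading neighbourhoods in general graphs are studied as the *majority illusion* by Lerman, Yan and Wu [9] and by Venema-Los, Christoff and Grossi [12].

The closest geometric result is that of Naszódi, Martínez-Sandoval and Smorodinsky [10]. If the unit disc around each red point in the plane contains at least as many blue points as red ones, then the red points outnumber the blue by a factor of at most 5, and this is tight. For exponential decay, we show that the corresponding factor lies between 1.098 and 1.267.

Our tools come from potential theory. Ugaheri proved that, for a decreasing radial kernel, a potential is everywhere at most a constant times its maximum on the support (see Kishi [7]). The duality in our Lemma 2 is the classical argument that derives positivity of mass from a maximum principle (see Zorii [13] for that principle). For the kernel $e^{-d}$, equilibrium measures are, up to scale, the maximum-diversity distributions of Leinster and Meckes [8]. Bouafia [1] studies them on trees and Dajani [2] on discs. Dajani also shows that the potential of a small circle is larger at its centre than on the circle, which is the effect behind our planar lower bound. We know of no earlier upper bound for this kernel beyond the general ones for decreasing kernels.

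The star Steiner ratio was introduced by Fekete and Meijer [5], who conjectured that it equals $4/\pi$ in the plane. Dumitrescu, Tóth and Xu [4] proved that it is below 1.3631, and Jung [6] announced the bound $4/3$.

### 1.2 Our contribution

We attach to every metric space a function $\kappa(\theta)$, where $\theta\ge0$ measures the lead that the media give to the true winner. In a large election, some placement surprises every voter with high probability if the ratio of winning to losing votes is below $(q/p)\kappa(\theta)$. Above this value, no placement does (Theorems 1 and 2). We then study $\kappa$.

- In the plane, $1.0982<\kappa(0)\le 3e/(2e+1)<1.267$ (Theorem 3). We do not close this gap.
- On a road network with $\ell$ dead ends and $g$ independent cycles, the supremum of $\kappa(0)$ over road lengths is $L/(2\sqrt{L-1})$, where $L=\ell+2g$. We obtain the exact value for every $\theta\in[0,1]$ (Theorem 4).
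- For $\theta<1$, geography leaves $\kappa(\theta)$ unchanged at every decay rate exactly when $\theta\ge1-1/\rho$, where $\rho$ is the star Steiner ratio of the space (Theorem 5).

## 2 Model

The first four components follow [11], with an arbitrary metric. The fifth is the quantity that governs our results.

### 2.1 Voter model

There are $n$ voters and two candidates. The majority $H_1$ consists of $N_1=n(\frac12+\epsilon)$ supporters of the winner $a_1$. The minority $H_2$ consists of $N_2=n(\frac12-\epsilon)$ supporters of $a_2$. The constant $\epsilon\in(0,\frac12)$ is fixed.

A *map* is a metric space $(\mathcal X,d)$. A *placement* assigns a location $x_i\in\mathcal X$ to each voter $i$. Voters may share a location.

### 2.2 Voter connection model

Fix $0<q\le p<1$ and a decay rate $w>0$, and let $K(x,y)=e^{-wd(x,y)}$. Voter $i$ observes voter $j\ne i$ with probability $pK(x_i,x_j)$ if they are in the same class, and with probability $qK(x_i,x_j)$ otherwise. These directed edges are independent. The triangle inequality gives
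$$K(x,y)\ge K(x,z)K(z,y).\tag{1}$$

### 2.3 Voters' winner perception model

Let $N_{i,k}$ be the number of voters in $H_k$ whom $i$ observes. She combines these counts and her own vote with a Beta$(\alpha,\beta)$ prior. By the maximum a posteriori rule of [11], she predicts $a_1$ exactly when
$$W_i=(\alpha-\beta)+N_{i,1}-N_{i,2}\pm1>0,$$
where the sign is $+$ for $i\in H_1$ and $-$ for $i\in H_2$. Otherwise she is *surprised*.

### 2.4 Traditional media model

The media enter only through the lead $m=\alpha-\beta$. **Throughout, we assume that $m\ge0$ and that $m/(qN_2)$ tends to a finite limit $\theta$.**

In [11], influential media with weight $c$ and bias $\delta$ have $m=2cn(\epsilon-\delta)$. Our assumption is then $\delta\le\epsilon$, and
$$\theta=\frac{4c(\epsilon-\delta)}{q(1-2\epsilon)}.$$
Uninfluential media have $m=o(n)$, so $\theta=0$.

### 2.5 The surprise constant of a map

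A *weighting* is a finitely supported function $\nu:\mathcal X\to[0,\infty)$. We write
$$|\nu|=\sum_x\nu(x),\qquad \langle\nu,f\rangle=\sum_x\nu(x)f(x),\qquad K\nu(z)=\sum_xK(z,x)\nu(x).$$
Call $\nu$ *admissible* if $K\nu\le1$ on the support of $\nu$, and define
$$\kappa(\theta)=\sup\{K\nu(z)-\theta|\nu| : \nu\text{ admissible},\ z\in\mathcal X\}.$$
Thus $\kappa(0)$, which may be infinite, is the best constant in Ugaheri's maximum principle for $K$.

The function $\kappa$ is convex and nonincreasing. A unit mass at $z$ shows that $\kappa(\theta)\ge1-\theta$. Since $K\nu\le|\nu|$, we have $\kappa(1)=0$.

By (1), an admissible $\nu$ satisfies $1\ge K(x,z)K\nu(z)$ for $x$ in its support. Summing against $\nu$ gives $K\nu(z)^2\le|\nu|$, so $\kappa(\theta)\le1/(4\theta)$. Hence $\kappa$ is continuous on $(0,\infty)$. Together with monotonicity at $0$, this gives
$$\limsup_{\theta'\to\theta}\kappa(\theta')\le\kappa(\theta)\qquad\text{for all }\theta\ge0.\tag{2}$$

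## 3 Theoretical analysis

We first locate the threshold on an arbitrary map. We then study it in the plane, on road networks, and under influential media.

### 3.1 Arbitrary maps - Results

Let $\Lambda=(q/p)\kappa(\theta)$. The first theorem says that, above $\Lambda$, many voters predict the winner. It covers even placements that leave voters with very few connections. The second says that, below $\Lambda$, everybody can be wrong. Both use the following standard fact.

**Lemma 1.** *For every finite $S\subseteq\mathcal X$ and $f:S\to\mathbb R$, there is a weighting $a$ supported in $S$ such that $Ka\ge f$ on $S$, with equality on the support of $a$.*

*Proof.* Maximise $2\langle a,f\rangle-\langle a,Ka\rangle$ over $a\ge0$. The maximum exists because $\langle a,Ka\rangle\ge\sum_x a(x)^2$. The claims are the first-order conditions. ∎

**Lemma 2.** *Let $A$ and $B\neq0$ be weightings, and let $q'>0$. If $pKA+m\le q'KB$ on a finite set $S$, then*
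$$p\sum_{x\in S}A(x)\le q'|B|\,\kappa\!\left(\frac{m}{q'|B|}\right).$$

*Proof.* Lemma 1 with $f=1$ gives an admissible $\nu$, supported in $S$, with $K\nu\ge1$ on $S$. By the symmetry of $K$,
$$p\sum_{x\in S}A(x)\le p\langle A,K\nu\rangle=\langle\nu,pKA\rangle\le q'\langle B,K\nu\rangle-m|\nu|.$$
The last expression equals $q'\sum_zB(z)\bigl(K\nu(z)-\frac{m}{q'|B|}|\nu|\bigr)$. ∎

**Theorem 1.**

- *If $N_1/N_2>\Lambda$, there is $b>0$ such that, for all large $n$ and every placement, at least $bn$ majority voters are unsurprised with probability at least $1-e^{-bn}$.*
- *If the map is bounded and $\Lambda'>\Lambda$, there is $b>0$ such that, for all large $n$ and every placement, at most $\Lambda'N_2$ majority voters are surprised with probability at least $1-e^{-bn}$.*

*Proof.* For the first claim, fix $\Lambda'$ strictly between $\Lambda$ and $N_1/N_2$.

Let $A$ and $B$ count the majority and minority voters at each location. For $\eta\in(0,1)$, call $i\in H_1$ *exposed* if
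$$pKA(x_i)+m\le(1+\eta)qKB(x_i).$$
By Lemma 2 and (2), we can fix $\eta$ so that, for all large $n$, every placement has at most $\Lambda'N_2$ exposed voters.

Let $i\in H_1$ be unexposed. Put $\lambda=E[N_{i,2}]=qKB(x_i)$ and $\mu=E[N_{i,1}]+1+m$. Since $E[N_{i,1}]=pKA(x_i)-p$,
$$\mu\ge pKA(x_i)+m>(1+\eta)\lambda.$$
Therefore $E[W_i]=\mu-\lambda\ge\eta\mu/2$ and $\operatorname{Var}(W_i)\le2\mu$.

If $\mu\ge16/\eta^2$, Chebyshev's inequality gives $P(W_i>0)\ge\frac12$. Otherwise $\lambda<16/\eta^2$. Using $m\ge0$ and $1-qk\ge(1-q)^k$ for $k\in[0,1]$, we get
$$P(W_i>0)\ge P(N_{i,2}=0)\ge(1-q)^{\lambda/q}\ge(1-q)^{16/(q\eta^2)}.$$

So each of at least $N_1-\Lambda'N_2$ voters is unsurprised with probability bounded below by a positive constant. Different voters use different directed edges, so these events are independent. Hoeffding's inequality proves the first claim.

On a bounded map, $\mu\ge pN_1e^{-w\operatorname{diam}\mathcal X}$. Thus $E[W_i]$ is at least a constant times $n$ for every unexposed $i$. Hoeffding's inequality and the union bound show that all these voters are unsurprised, except with exponentially small probability. ∎

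**Theorem 2.** *If $N_1/N_2<\Lambda$, there is $b>0$ such that, for all large $n$, some placement makes **all** $n$ voters surprised with probability at least $1-e^{-bn}$. It uses a fixed finite set of locations, and the whole minority lives at one of them.*

*Proof.* Choose an admissible $\nu$ and a point $z$ with $K\nu(z)-\theta|\nu|>pN_1/(qN_2)$. Apply Lemma 1 on the support of $\nu$, with $f=K(\cdot,z)-\theta$. The resulting weighting $a$ satisfies
$$|a|\ge\langle a,K\nu\rangle=\langle\nu,Ka\rangle\ge K\nu(z)-\theta|\nu|.$$
Hence $\tau=pN_1/(qN_2|a|)<1$.

Place the minority at $z$. At each $x$ in the support of $a$, place $N_1a(x)/|a|+O(1)$ majority voters. Since $K(x,z)-\theta=Ka(x)$, a majority voter at $x$ has
$$E[W_i]=qN_2\bigl(\tau Ka(x)+\theta-K(x,z)\bigr)+o(n)=-(1-\tau)qN_2Ka(x)+o(n).$$

For the same $x$, inequality (1) gives $K(x,z)-\theta\ge K(x,z)Ka(z)$. Thus $Ka(z)\le1-\theta$. As $q\le p$, a minority voter has
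$$E[W_i]=qN_2\Bigl(\frac{\tau q}{p}Ka(z)+\theta\Bigr)-pN_2+o(n)\le-(1-\tau)qN_2Ka(z)+o(n).$$

The function $Ka$ is positive, so all these expectations are negative and of order $n$. Hoeffding's inequality and the union bound finish the proof. ∎

We note three consequences.

1. A one-point map has $\kappa(\theta)=1-\theta$ for $\theta\le1$. The condition $N_1/N_2>\Lambda$ then reads $p(1+2\epsilon)>q(1-2\epsilon)-4c(\epsilon-\delta)$, which is the condition in Theorem 1 of [11].
2. Surprising the whole electorate has the same threshold as surprising just the whole majority.
3. Strong filter bubbles protect against unanimous surprise. If $p/q\ge\kappa(0)$, it is exponentially unlikely at every margin.

### 3.2 The plane - Results

In the Euclidean plane, $\kappa$ does not depend on $w$, so we take $w=1$. Define
$$\chi(r)=\frac1\pi\int_0^\pi e^{r(1-2\sin(\phi/2))}\,d\phi,\qquad \kappa_\circ=\max_{r>0}\frac1{\chi(r)}.$$

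The lower bound below comes from a ring of towns. For the upper bound, we use the fact that the mass around a maximum of $K\nu$ must be balanced and spread over several directions. The nearest support point then receives most of the peak value.

**Theorem 3.** *In the Euclidean plane,*
$$1.0982<\kappa_\circ\le\kappa(0)\le\frac{3e}{2e+1}<1.267.$$

*Proof.* **Lower bound.** Put equal weights on the vertices of a regular $k$-gon of circumradius $r$, scaled so that $K\nu=1$ at the vertices. As $k\to\infty$, the value at the centre tends to $1/\chi(r)$. Integrating term by term gives
$$e^{-r}\chi(r)=\sum_{j\ge0}\frac{(-r)^j}{\Gamma(j/2+1)^2}.$$
At $r=2/3$ the terms decrease in absolute value, and the sum up to $j=8$ is below $0.46749$. Since $e^{-2/3}>0.51341$, we get $1/\chi(2/3)>1.0982$.

**Upper bound.** Let $\nu$ be admissible, and suppose that $M=\max K\nu>1$. Put the origin at a point where the maximum is attained. The origin is not in the support, so $K\nu$ is smooth near it.

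Let $X$ be a random point with $P(X=x)=\nu(x)e^{-|x|}/M$, and write $\hat X=X/|X|$. For every point $y$,
$$K\nu(y)=M\,E\bigl[e^{|X|-|X-y|}\bigr].\tag{3}$$
The first- and second-order conditions at the origin say that, for every unit vector $\mathbf e$,
$$E[\hat X\cdot\mathbf e]=0,\qquad E[(\hat X\cdot\mathbf e)^2]\le E\left[\frac{1-(\hat X\cdot\mathbf e)^2}{|X|}\right].\tag{4}$$

Now let $y$ be a support point nearest to the origin. Put $s=|y|$, $U=\hat X\cdot y/s$ and $\sigma=E[U^2]$. Apply (4) along $y$ and perpendicular to $y$, and use $|X|\ge s$. This gives $\sigma\le(1-\sigma)/s$ and $1-\sigma\le\sigma/s$. Consequently,
$$s\le1,\qquad E[U]=0,\qquad \sigma\ge v:=\frac{s}{1+s}.\tag{5}$$

The triangle inequality through $s\hat X$ gives $|X-y|\le|X|-s+s\sqrt{2-2U}$. Since $K\nu(y)\le1$, equation (3) implies
$$\frac1M\ge E[h(U)],\qquad\text{where } h(u)=\exp\bigl(s-s\sqrt{2-2u}\bigr).\tag{6}$$

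All derivatives of $-\sqrt{2-2u}$ are positive on $[-1,1)$, so the same holds for $h$. We use the classical Gauss–Radau moment argument. Let $Q$ be the quadratic that agrees with $h$ at $-1$ and is tangent to $h$ at $v$. The Hermite remainder formula gives
$$h(u)-Q(u)=\tfrac16h'''(\xi)(u+1)(u-v)^2\ge0$$
for $u<1$, and $h(1)\ge Q(1)$ follows by continuity. The leading coefficient of $Q$ is a second divided difference of $h$, so it is positive.

By (5), $E[Q(U)]$ is therefore at least the mean of $Q$ under any law with mean $0$ and second moment $v$. One such law puts mass $s/(1+2s)$ at $-1$ and the rest at $v$. At both points $Q=h$, so
$$\frac{1+2s}{M}\ge se^{-s}+(1+s)\exp\Bigl(s-s\sqrt{2/(1+s)}\Bigr).$$

For the first term, use $e^{-s}\ge(2-s)/e$. For the second, use $e^t\ge1+t$ and $\sqrt{2(1+s)}\le(3+s)/2$, which bound it below by $1+s/2+s^2/2$. Thus
$$\frac{1+2s}{M}\ge1+\Bigl(\frac12+\frac2e\Bigr)s+\Bigl(\frac12-\frac1e\Bigr)s^2.$$
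The right side equals
$$(1+2s)\frac{2e+1}{3e}+(1-s)\left[\frac{1-1/e}{3}-\Bigl(\frac12-\frac1e\Bigr)s\right].$$
For $s\le1$, the square bracket is at least $\frac2{3e}-\frac16>0$. Hence $M\le3e/(2e+1)$. ∎

**Corollary 1.** *Consider large elections in the plane.*

- *If the winner has at least 55.9% of the vote, unanimous surprise is exponentially unlikely for every placement, for any $p\ge q$ and $\theta\ge0$.*
- *If the winner has at most 52.3%, $\theta=0$ and $p/q\le1.001$, some placement surprises every voter with high probability.*

This follows from Theorems 1–3, since $\kappa$ is nonincreasing, $55.9/44.1>1.267$ and $1.001\cdot52.3/47.7<1.0982$.

**Remark.** Rings are asymptotically optimal among highly symmetric weightings. Suppose that $\nu$, in the proof above, is invariant under rotation by $2\pi/k$ about the origin. In each orbit, the $j$-th closest direction to $y$ is within angle $j\pi/k$ of it. Then (6) gives
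$$\frac1M\ge\frac1k\sum_{j=1}^kh\Bigl(\cos\frac{j\pi}k\Bigr)\ge\chi(s)-\frac ek\ge\frac1{\kappa_\circ}-\frac ek.$$

### 3.3 Road networks - Results

A *road network* is a finite connected graph with at least one edge and with positive edge lengths. Voters may live anywhere along the edges, and $d$ is the shortest-path distance. Let $\ell$ be the number of vertices of degree one, let $g=\#\text{edges}-\#\text{vertices}+1$, and put $L=\ell+2g\ge2$. The next theorem shows that the worst case depends on the graph only through $L$.

**Theorem 4.** *Fix the graph, and let $\theta_L=(L-2)/(2L-2)$. The supremum of $\kappa(\theta)$ over all choices of edge lengths is*
$$\frac L2\left(\sqrt{\theta^2+\frac1{L-1}}-\theta\right)\quad\text{for }0\le\theta\le\theta_L,$$
*and it is $1-\theta$ for $\theta_L\le\theta\le1$.*

*Proof.* Let $\nu$ be admissible and $z\in\mathcal X$. Put $M=K\nu(z)$ and $D=|\nu|$.

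**Reduction to $L$ points.** Suppose that a support point $x'$ lies on a shortest path from $z$ to another support point $x$. Remove the weight at $x$, and add $K(x,x')\nu(x)$ at $x'$. By (1), this does not increase $K\nu$ anywhere. It preserves $M$ and decreases $D$. We may therefore assume that no such pair exists.

Make $z$ and the support points vertices, and take a shortest-path spanning tree rooted at $z$. No support point is an ancestor of another, so there are at most as many support points as leaves. Each leaf is a dead end of the network or an endpoint of one of the $g$ omitted edges. So the support has at most $L$ points.

**Upper bound.** If $M\le1$, then $D\ge M$ gives $M-\theta D\le1-\theta$. Assume that $M>1$.

For a support point $x$, write $k=K(x,z)$, $v=\nu(x)$ and $u=kv$. By (1),
$$1\ge K\nu(x)\ge\frac uk+k(M-u).$$
If $u\ge M/2$, the right side is at least $M$, because $k\le1$. Hence $u<M/2$.

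Multiplying by $v$ gives $v\ge v^2+u(M-u)$. Since $u<M/2$, this is equivalent to
$$u+\sqrt{\Bigl(v-\frac12\Bigr)^2+\frac{M^2-1}4}\le\frac M2.$$
This inequality defines a convex set of pairs $(u,v)$, and the set contains $(0,0)$. Pad the list of pairs with copies of $(0,0)$ to length $L$. The average is $(M/L,D/L)$, and it lies in the set. This means that
$$(L-1)M^2+\Bigl(D-\frac L2\Bigr)^2\le\frac{L^2}4.\tag{7}$$

By Cauchy–Schwarz, (7) implies that $M-\theta D$ is at most the first formula in the theorem. That formula is also at least $1-\theta$, because $(M,D)=(1,1)$ satisfies (7). So it bounds $\kappa(\theta)$.

At $\theta_L$ the formula equals $1-\theta_L$. Since $\kappa$ is convex and $\kappa(1)=0$, it follows that $\kappa(\theta)=1-\theta$ on $[\theta_L,1]$.

**Lower bound.** Let $\theta<\theta_L$, so that $L\ge3$. Then $k=\theta+\sqrt{\theta^2+1/(L-1)}<1$. Define $r>0$ by $e^{-wr}=k$, and fix a spanning tree. Give length $r$ to the edges at dead ends, length $4r$ to the $g$ edges outside the tree, and length $\zeta$ to all other edges.

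Mark the dead ends. On each edge outside the tree, mark the two points at distance $r$ from its ends. The $L$ marked points are pairwise at least $2r$ apart, so the weight $1/(1+(L-1)k^2)$ on each is admissible.

Let $z$ be a vertex that is not a dead end. Every marked point is at distance $r+O(\zeta)$ from $z$. As $\zeta\to0$,
$$K\nu(z)-\theta|\nu|\longrightarrow\frac{L(k-\theta)}{1+(L-1)k^2}=\frac L2\left(\sqrt{\theta^2+\frac1{L-1}}-\theta\right).\qquad∎$$

A single road and a ring road both have $L=2$, so they cannot hide any margin from everybody. For $p=q$ and $\theta=0$, the critical vote share is about 51.5% for a three-way junction, about 53.6% for a crossroads, and 62.5% for $L=10$. It tends to 100% as $L$ grows.

### 3.4 Influential media - Results

We now ask how large a media lead brings $\kappa(\theta)$ down to $1-\theta$, its value without geography.

For a map with at least two points, let $\rho$ be the least constant such that
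$$\min_{y\in\operatorname{supp}X}E[d(X,y)]\le\rho\,E[d(X,z)]$$
for every finitely supported random point $X$ and every $z\in\mathcal X$. Two equally likely points show that $\rho\ge1$. Choosing $y$ nearest to $z$ shows that $\rho\le2$. In the plane, weights can be imitated by tight clusters of points, so $\rho$ is the star Steiner ratio of [5].

**Theorem 5.** *Let $0\le\theta<1$. Then $\kappa(\theta)=1-\theta$ for every decay rate $w>0$ if and only if $\theta\ge1-1/\rho$.*

*Proof.* Suppose that $\theta\ge1-1/\rho$. Let $\nu\neq0$ be admissible, and put $M=K\nu(z)$ and $D=|\nu|$. Let $P(X=x)=\nu(x)K(x,z)/M$ and $T=wE[d(X,z)]$. Choose a support point $y$ with $wE[d(X,y)]\le\rho T$. By Jensen's inequality,
$$1\ge K\nu(y)=M\,E\bigl[e^{wd(X,z)-wd(X,y)}\bigr]\ge Me^{-(\rho-1)T},$$
$$D=M\,E\bigl[e^{wd(X,z)}\bigr]\ge Me^{T}.$$
Eliminating $T$ gives $M\le D^{1-1/\rho}$.

If $D\ge1$, then $M\le D^\theta\le1+\theta(D-1)$. If $D<1$, we use $M\le D$. In both cases $M-\theta D\le1-\theta$.

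Conversely, suppose that $\theta<1-1/\rho$. Then there are $X$ and $z$ for which $d_0=E[d(X,z)]$ and $d_1=\min_{y\in\operatorname{supp}X}E[d(X,y)]$ satisfy $d_0<(1-\theta)d_1$. Let $\pi$ be the law of $X$. As $w\to0$,
$$K\pi(z)=1-wd_0+O(w^2),\qquad\max_{\operatorname{supp}\pi}K\pi=1-wd_1+O(w^2).$$
Dividing $\pi$ by this maximum gives an admissible $\nu$ with
$$K\nu(z)-\theta|\nu|=1-\theta+w\bigl((1-\theta)d_1-d_0\bigr)+O(w^2).$$
This exceeds $1-\theta$ for small $w$. ∎

The theorem has the following consequences.

1. A lead with $\frac12\le\theta<1$ cancels the effect of geography on $\kappa$ on every map.
2. In the plane, $4/\pi\le\rho<1.3631$ by [4, 5]. So the critical $\theta$ lies between 0.214 and 0.267, and it equals $1-\pi/4$ exactly when the Fekete–Meijer conjecture holds.
3. A map excludes unanimous surprise at all margins, all decay rates and all $p\ge q$ exactly when $\rho=1$. This says that every finite population on the map has a median at one of its own locations.

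## 4 Analysing the results

We evaluate the theorems at the margin of the UK-EU referendum, where $N_1/N_2\approx1.0787$. The placements are hypothetical, and we make no claim about the actual British map.

**Uninfluential media.** Take twelve equally spaced towns on a circle of radius $2/(3w)$. At each town,
$$\sum_{j=0}^{11}e^{-\frac43\sin(j\pi/12)}\approx5.6678.$$
Equal weights therefore give an admissible $\nu$ with total weight $D\approx2.117$ and central value $M\approx1.087$. If $p/q\le1.007$, Theorem 2 shows that these towns and one central city can hide the referendum margin from every voter.

**Influential, unbiased media.** For $\delta=0$ we have $m=c(N_1-N_2)$. The same thirteen locations surprise everybody whenever
$$\frac{N_1}{N_2}<\frac{qM+cD}{p+cD}.$$
If $p/q<M$, the right side exceeds 1 for every $c$. So under weak filter bubbles, no fixed weight of unbiased media prevents unanimous surprise in all close elections.

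**Stronger filter bubbles.** The experiments discussed in [11] have $p/q\ge1.25$. For these values, Theorem 3 gives $\Lambda<1.014$ in the plane. At the referendum margin, every planar placement then leaves a positive fraction of the winner's supporters unsurprised with high probability, provided the media do not predict the loser.

## 5 Conclusion

With exponential distance decay, an election can surprise every voter even when the media forecast is correct. The threshold for this is $(q/p)\kappa(\theta)$ on every map. We computed its worst case exactly for road networks. In the plane, with $p=q$ and uninfluential media, we placed the critical vote share between 52.3% and 55.9%.

The main open problem is the exact planar constant. We conjecture that rings are optimal, so that $\kappa(0)=\kappa_\circ\approx1.0983$. We have proved this only in the limit of weightings with many rotational symmetries about their peak.

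A second direction is to fix the population of every region and let only the votes vary. Our upper bounds still apply there, but the threshold may be smaller.
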